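# Information Consistency of Extended T-process Regression under Arbitrary Refitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information consistency of the extended t-process regression (eTPR) model has so far been stated for a single parameter estimate that is assumed to converge. We remove the convergence assumption, and we allow the parameters to be refitted within a compact set after every observation, by any rule. For the commonly used covariance kernels, the remaining condition of the existing theorem is enough for consistency in this stronger sense. The result follows from finite-sample bounds on the cumulative Kullback–Leibler risk, which also cover adaptive designs. For families such as the Matérn class with $q$ parameters, refitting multiplies the fixed-parameter bound by at most $C(\log n)^q$. We show that this factor is optimal for every $q$. With independent covariates and a Matérn kernel of matching smoothness, every refitting rule attains the minimax rate without a logarithmic loss.

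## 1 Introduction

Consider the regression model
$$y_t=f_0(x_t)+\sqrt{\tau}\,\xi_t,\qquad t=1,\dots,n,\tag{1}$$
where $f_0$ is a fixed unknown function on $\mathcal X$ and the $\xi_t$ are independent $N(0,1)$ variables. The variance $\tau>0$ is independent of the $\xi_t$ and satisfies $E\tau^{-1}+E\log(1+\tau)<\infty$. A constant $\tau$ gives Gaussian errors, and an inverse gamma $\tau$ gives extended t-process errors.

The eTPR model of Wang et al. (2017a) fits (1) with the working density
$$p_\beta(y|X)=|2\pi\omega\phi A_\theta|^{-1/2}\,\frac{\Gamma(n/2+\nu)}{\Gamma(\nu)}\Big(1+\frac{y^TA_\theta^{-1}y}{2\omega\phi}\Big)^{-(n/2+\nu)}.\tag{2}$$
Here $\beta=(\theta,\phi,\nu,\omega)$, $A_\theta=I+K_\theta$ and $K_\theta=(k_\theta(x_s,x_t))_{n\times n}$, where $k_\theta$ is the covariance kernel divided by the noise parameter $\phi$. Let $H_\theta$ be the reproducing kernel Hilbert space of $k_\theta$, let $p_0$ be the true density, and let $D$ denote Kullback–Leibler divergence. Their Proposition 5 asserts information consistency,
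$$n^{-1}E\,D[p_0(y|X),p_{\hat\beta}(y|X)]\to0.\tag{3}$$
It assumes that the kernel is bounded and continuous in $\theta$, that the estimate converges almost surely, and that its limit $\theta$ satisfies

**(A)** $f_0\in H_\theta$ and $E\log|A_\theta|=o(n)$.

For Gaussian process regression with fixed parameters, information consistency is due to Seeger et al. (2008). Rates were given by van der Vaart and van Zanten (2011) and Jin et al. (2022). The versions with estimated parameters, such as those of Wang and Shi (2014) and Wang et al. (2017b), rely on convergence of the estimator. This is hard to justify, because (1) has no true $\theta$, and even a correctly specified Matérn model has parameters that cannot be estimated consistently (Zhang, 2004). Moreover, $\hat\beta$ in (3) uses all $n$ responses. A forecaster can use only the past, and so works with a different estimate at each step (Dawid, 1984).

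Changing parameters have been studied for related purposes. Teckentrup (2020) and Wynne et al. (2021) bound the approximation error in terms of the fill distance of the design. Wang and de Freitas (2014) and Durand et al. (2018) give confidence bounds under adaptive designs. Squaring and summing these gives a bound of order $(\log|A_\theta|)^2$, which need not be $o(n)$ under (A).

The work closest in method to ours is Wang (2026). It assumes that the regression function is drawn from a Matérn process in the fitted family and that the noise variance is known. It then shows that sequential maximum likelihood predictions have cumulative divergence $O(\log^4n)$ from the predictions with the true parameters. That result does not address a fixed $f_0$ or other estimators. Its proof uses analytic continuation in $\theta$ and Taylor polynomials of logarithmic degree, and we use both devices.

In this paper we bound the risk of the worst parameter value at every step. There are three main points.

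1. For all five kernel families of Wang et al. (2017a), condition (A) at one parameter value implies (3) for every estimator with values in a compact set. It also implies consistency of every refitting rule.
2. We give explicit risk bounds for exchangeable, arbitrary non-adaptive and adaptive designs. They do not require $f_0\in H_\theta$.
3. We construct matching examples in which every fixed parameter value is consistent but refitting is not.

Section 2 describes the kernel families, and Section 3 defines the risk. Section 4 contains the main results, which Section 5 applies to the Matérn class. Section 6 concludes. The proofs are collected in the appendices.

## 2 Analytic kernel families

We begin with an example showing that continuity in $\theta$ is not enough for general designs. Write $f=(f_0(x_1),\dots,f_0(x_n))^T$. If $\tau/\phi$ has the inverse gamma distribution $\mathrm{IG}(\nu,\omega)$, then $p_0$ is (2) with $A_\theta$ replaced by $I$ and $y$ by $y-f$. Hence
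$$\log\frac{p_0(y|X)}{p_\beta(y|X)}=\frac12\log|A_\theta|+\Big(\frac n2+\nu\Big)\log\frac{2\omega\phi+y^TA_\theta^{-1}y}{2\omega\phi+\tau\|\xi\|^2}.\tag{4}$$

Take $x_t=t$, $f_0=0$ and $k_\theta(s,t)=(1-e^{-\theta t})1\{s=t,\ t\text{ even}\}$ for $\theta\in[0,1]$. Condition (A) holds at $\theta=0$, and $\hat\theta=n^{-1/2}$ converges to $0$. But asymptotically half of the diagonal entries of $A_{\hat\theta}$ equal 1 and the others approach 2. By (4), the law of large numbers and bounded convergence, the limit in (3) is
$$\tfrac14\log2+\tfrac12\log\tfrac34=\tfrac14\log\tfrac98>0.$$

We therefore use a structural condition. Let $\Theta\subset R^q$ be a compact rectangle with nonempty interior, and let $U$ be a complex neighbourhood of $\Theta$.

**(K)** There are covariance kernels $g_w$ and a $\sigma$-finite measure $\Pi$ such that
$$k_\theta(u,v)=\int e^{\psi_w(\theta)}g_w(u,v)\,\Pi(dw),\tag{5}$$
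with a jointly measurable integrand. Each $\psi_w$ is holomorphic on $U$, is real and nonpositive on $\Theta$, and satisfies $|\psi_w|\le T(w)$ on $U$. For some $\delta>0$,
$$\kappa=\sup_x\int e^{\delta T(w)}g_w(x,x)\,\Pi(dw)<\infty.$$

**(K$_b$)** Condition (K) holds with $T$ bounded.

For a stationary kernel, (5) can be taken to be the spectral representation. We put $\bar k=\int g_w\,\Pi(dw)$. Its Gram matrix satisfies $K_\theta\preceq\bar K$ for all $\theta\in\Theta$.

**Proposition 1.** *Let the parameters range over a compact rectangle with positive coordinates.*

*(i) The squared exponential, von Mises-inspired, rational quadratic and Matérn kernels satisfy (K). The Matérn order may be one of the parameters.*

*(ii) The Matérn kernel of fixed order, and the linear kernel on a bounded set, satisfy (K$_b$).*

*(iii) Both conditions are preserved by sums, by products, and by multiplication or division by a positive parameter.*

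## 3 eTPR models with refitted parameters

### 3.1 Designs and parameter estimation

Let $\mathcal U$ be a random element independent of $(\tau,\xi_1,\xi_2,\dots)$, and let $\mathcal D_t=\sigma(\mathcal U,y_1,\dots,y_t)$. We distinguish three nested classes of designs.

- The design is *adaptive* if each $x_t$ is $\mathcal D_{t-1}$-measurable.
- It is *exogenous* if each $x_t$ is a function of $\mathcal U$. This is the setting of (3), and it includes all non-random designs.
- It is *exchangeable* if it is exogenous and $(x_1,\dots,x_n)$ is exchangeable.

The parameter ranges over $B=\Theta\times B_0$, where $B_0\subset(0,\infty)^3$ is compact. A *refitting rule* is any sequence of $\mathcal D_{t-1}$-measurable values $\hat\beta_t\in B$. Maximum likelihood, cross-validation and an optimizer stopped early all qualify.

We treat one curve. With several independent curves the results apply to each in turn, with the other curves included in $\mathcal U$.

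### 3.2 Predictive distribution

Let $A_{t,\theta}$ be the leading $t\times t$ block of $A_\theta$, and let $k_t=(k_\theta(x_s,x_t))_{s<t}$. Define
$$b_t=A_{t-1,\theta}^{-1}k_t,\qquad \mu_t=b_t^Ty_{<t},\qquad v_t=1+k_\theta(x_t,x_t)-k_t^Tb_t,$$
$$N_t=2\nu+t-1,\qquad S_t=2\omega\phi+y_{<t}^TA_{t-1,\theta}^{-1}y_{<t}.$$
The ratio of two consecutive densities (2) is the Student density
$$p_{\beta t}(y)=(\pi v_tS_t)^{-1/2}\,\frac{\Gamma((N_t+1)/2)}{\Gamma(N_t/2)}\Big(1+\frac{(y-\mu_t)^2}{v_tS_t}\Big)^{-(N_t+1)/2}.\tag{6}$$
Let $p_{0t}$ be the true density of $y_t$ given $\mathcal D_{t-1}$. We study the *maximal risk*
$$\mathcal R_n=E\sum_{t=1}^n\ \sup_{\beta\in B}D[p_{0t},p_{\beta t}].$$

The supremum is inside both the sum and the expectation. Thus $\mathcal R_n$ bounds the expected cumulative loss $E\sum_t\log\{p_{0t}(y_t)/p_{\hat\beta_t t}(y_t)\}$ of every refitting rule. For an exogenous design, the chain rule also gives
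$$E\sup_{\beta\in B}D[p_0(y|X),p_\beta(y|X)]\le\mathcal R_n.\tag{7}$$
So $\mathcal R_n=o(n)$ implies (3) for every estimator with values in $B$.

## 4 Information consistency

### 4.1 Risk bounds

Unless stated otherwise, the constants $C,c>0$ depend only on the kernel family, on $B$ and on the law of $\tau$. We take $n\ge3$ and put
$$\gamma_n=E\log|I+\bar K|,\qquad a_n=\sup_{\theta\in\Theta}E\big(\tau^{-1}f^TA_\theta^{-1}f\big).$$
The second quantity is an approximation error, because of the ridge regression identity
$$f^TA_\theta^{-1}f=\min_{h\in H_\theta}\Big\{\sum_{t=1}^n\big(f_0(x_t)-h(x_t)\big)^2+\|h\|_{H_\theta}^2\Big\}.\tag{8}$$
For a fixed $\beta$ and any adaptive design,
$$E\sum_{t=1}^nD[p_{0t},p_{\beta t}]\le C(\log n+\gamma_n+a_n).\tag{9}$$
This is the eTPR analogue of the bound of Seeger et al. (2008), and it is proved in Appendix B. Our main result shows how much of (9) survives refitting.

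Under (K$_b$), put $\ell_n=1$ and $\tilde\gamma_n=\gamma_n$. Otherwise put $\ell_n=\log n$ and $\tilde\gamma_n=\gamma_n\log(e+n/\gamma_n)$. In both cases $\gamma_n=o(n)$ implies $\tilde\gamma_n=o(n)$.

**Proposition 2.** *Assume (K), and let $f_0$ be any measurable function.*

*(i) For an exchangeable design,*
$$\mathcal R_n\le C\Big\{\log n+\tilde\gamma_n+\ell_n^q\sum_{t=1}^n\frac{a_t}{t}\Big\}.$$

*(ii) For an exogenous design,*
$$\mathcal R_n\le C\big\{\log n+\tilde\gamma_n+(\ell_n\log n)^q\,a_n\big\}.$$

*(iii) For an adaptive design,*
$$\mathcal R_n\le C\big\{\log n+(\ell_n\log n)^q(\gamma_n+a_n)\big\}.$$

### 4.2 Consistency without convergence of the estimator

**Proposition 3.** *Assume (K), let the design be exogenous, and let (A) hold at some $\theta_*\in\Theta$.*

*(i) We have $\mathcal R_n=o(n)$. In particular, (3) holds for every estimator with values in $B$.*

*(ii) If $\phi,\nu,\omega$ are fixed and $\tau/\phi\sim\mathrm{IG}(\nu,\omega)$, then also*
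$$E\sup_{\theta\in\Theta}\big|\log p_0(y|X)-\log p_\beta(y|X)\big|=o(n).$$

The estimates need have no relation to $\theta_*$. In part (i), the divergence in (3) is computed for each $\beta$ and then evaluated at $\hat\beta$. Part (ii) covers the other reading of (3), in which $\hat\theta$ varies with $y$ inside the integral.

For independent and identically distributed (i.i.d.) covariates with law $P_X$, we can weaken (A) to

**(A′)** $f_0$ lies in the $L^2(P_X)$-closure of $H_\theta$, and $E\log|A_\theta|=o(n)$.

**Proposition 4.** *Let the design be exogenous and i.i.d., with $\sup_{\theta,x}k_\theta(x,x)\le\kappa$. The second requirement in (A′) holds automatically when $H_\theta$ is separable. Furthermore:*

*(i) If (K$_b$) holds and (A′) holds at one $\theta$, then $\mathcal R_n=o(n)$.*

*(ii) In place of (K), assume only that $k_\theta(u,v)$ is continuous in $\theta$ for all $u,v$. Let (A′) hold on a compact set $\Theta_0\subset\Theta$. Then (3) holds for every estimator in $B$ such that $\mathrm{dist}(\hat\theta,\Theta_0)\to0$ in probability.*

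Taking $\Theta_0$ to be a point recovers the statement of Wang et al. (2017a) for i.i.d. designs and compact parameter sets, under weaker assumptions. Taking $\Theta_0=\Theta$ leaves no condition on the estimator.

### 4.3 Sharpness

**Proposition 5.** *Let $q\ge1$ and $\tau=1$. In each case below there exist a space $\mathcal X$, a family satisfying (K$_b$) on $\Theta=[4,5]^q$, a function $f_0$, an infinite design and a non-random sequence $\beta_t\in B$ such that*
$$\liminf_{n\to\infty}\ n^{-1}E\sum_{t=1}^nD[p_{0t},p_{\beta_tt}]>0.$$

*(i) The design is non-random, $\gamma_n=O(n^{1-3/(4q)})$ and $a_n=O(n/\log^qn)$.*

*(ii) The design is adaptive, $f_0=0$ and $\gamma_n=O(n/\log^qn)$.*

*(iii) The design is adaptive, $f_0=0$, $\gamma_n=o(n)$, and $\beta_t$ converges.*

By (9), every fixed $\beta$ is information consistent in these examples. Hence, under (K$_b$), the factor $\log^qn$ in Proposition 2(ii) and (iii) cannot be replaced by anything of smaller order.

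In particular, $\gamma_n+a_n=o(n/\log^qn)$ guarantees consistency of all refitting rules under all adaptive designs, and $O(n/\log^qn)$ does not. Case (iii) shows that Proposition 3(i) does not extend to adaptive designs, even for convergent parameter sequences.

## 5 Example: the Matérn class

Let $\mathcal X=[0,1]^p$, and let $k_\theta$ be the Matérn kernel of order $\alpha>0$ with unknown amplitude and length scale, so that $q=2$.

**Proposition 6.** *Let $f_0$ be Hölder smooth of order $s>0$. Then $\mathcal R_n=o(n)$ for every adaptive design. Moreover, the following bounds hold uniformly over Hölder balls.*

| Design | Smoothness | $\mathcal R_n$ |
|---|---|---|
| exchangeable | $s\ge\alpha$ | $O(n^{p/(2\alpha+p)})$ |
| exogenous | $s>\alpha$ | $O(n^{p/(2\alpha+p)})$ |
| adaptive | $s\ge\alpha$ | $O(n^{p/(2\alpha+p)}\log^2n)$ |

For uniform i.i.d. covariates and Gaussian errors, $n^{p/(2\alpha+p)}$ is the minimax order of the cumulative risk over a Hölder ball of order $\alpha$ (Yang and Barron, 1999). So every refitting rule is rate optimal there.

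By comparison, the confidence bounds mentioned in Section 1 require $f_0\in H_\theta$, and they give the order $n^{2p/(2\alpha+p)}$ for the cumulative squared error. This is $o(n)$ only when $\alpha>p/2$, which excludes, for instance, $\alpha=3/2$ with three covariates.

## 6 Concluding remarks

For the standard kernels, information consistency of eTPR does not depend on how the parameters are estimated or on how often they are changed. The worst-case cost of changing them depends on the design, and under (K$_b$) it is a factor of exact order $\log^qn$.

Some limitations remain. The parameter set is compact, and the errors are Gaussian given $\tau$. The kernels in Proposition 5 are built for the purpose, so we do not claim that the logarithmic factor is needed for the Matérn kernel itself. Nor do we claim that the additional logarithms for unbounded $T$ are necessary.

## Appendix A. Properties of the kernel families

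**Proof of Proposition 1.** We write each kernel as a mixture of kernels $g_w$ with positive weights. We then choose $\Pi$ to dominate the weights on $\Theta$, and let $\psi_w$ be the logarithm of the ratio. Put $d=u-v$.

*Squared exponential.* For $\eta_0\exp(-\frac12\sum\eta_ld_l^2)$, take $g_w=\cos(w^Td)$ with weight $\eta_0\prod_l(2\pi\eta_l)^{-1/2}e^{-w_l^2/(2\eta_l)}$. Use $\Pi(dw)=Ce^{-c|w|^2}dw$ and $T=C(1+|w|^2)$.

*Von Mises-inspired.* For $\eta_0\exp\{\eta_1(\sum\cos d_l-p)\}$, take $g_j=(\sum\cos d_l)^j$, $j\ge0$, with weight $\eta_0e^{-p\eta_1}\eta_1^j/j!$. Use $\Pi\{j\}=C^{j+1}/j!$ and $T=C(1+j)$.

*Rational quadratic.* The kernel is $(1+\sum\eta_l'd_l^2)^{-\lambda}$ with $\eta_l'=(20^{1/\lambda}-1)\eta_l$. It equals $E\cos(\sqrt{2s}\,w^Td)$ for independent $s\sim\mathrm{Gamma}(\lambda,1)$ and $w_l\sim N(0,\eta_l')$. For $\lambda\in[\lambda_-,\lambda_+]$, use
$$\Pi(ds,dw)=C(s^{\lambda_--1}+s^{\lambda_+-1})e^{-s-c|w|^2}ds\,dw,\qquad T=C(1+|\log s|+|w|^2).$$

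*Matérn.* Take $g_w=\cos(w^Td)$ with weight
$$\frac{\Gamma(\alpha+p/2)}{\pi^{p/2}\Gamma(\alpha)}\,\eta^{2\alpha}(\eta^2+|w|^2)^{-\alpha-p/2}.$$
Use $\Pi(dw)=C(1+|w|^2)^{-\alpha_--p/2}dw$, where $\alpha_-$ is the smallest order allowed. Then $T=C\log(2+|w|^2)$ works in general, and a constant $T$ works if $\alpha$ is fixed.

*Linear.* This is a finite mixture of the kernels $u_lv_l$, and $T$ is constant.

In each case $\psi_w$ is holomorphic and bounded by $T(w)$ on a small neighbourhood $U$ that does not depend on $w$. Also $\kappa<\infty$ for small $\delta$.

For (iii), a sum corresponds to the disjoint union of the mixing spaces. A product corresponds to the product of the mixing spaces, with the functions $\psi$ and $T$ added. A positive factor adds a bounded holomorphic term to $\psi_w$, and rescaling $\Pi$ restores $\psi_w\le0$. ♯

From now on, $G_w$ is the Gram matrix of $g_w$. For complex $z$, we define $k_z$, $K_z$ and $A_z$ by (5).

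**Lemma 1.** *Assume (K), and put $r=c/\ell_n$ with $c$ small enough. For every $\theta\in\Theta$, $k_z(u,v)$ is holomorphic and bounded by $\kappa$ on $\|z-\theta\|_\infty<r$. On this set, for every design and every $t\le n$, the matrix $A_{t,z}$ is invertible and*
$$\|A_{t,z}^{-1}x\|\le2\|A_{t,\theta}^{-1/2}x\|,\qquad x\in\mathbb C^t.\tag{A.1}$$

**Proof.** Cauchy's estimate gives $|\psi_w(z)-\psi_w(\theta)|\le C_0rT(w)$. Take $C_0r\le\delta/2$. The first assertion then follows from (K) and dominated convergence.

Drop the index $t$. For complex vectors $x,x'$, the Cauchy–Schwarz inequality gives
$$|x^*(K_z-K_\theta)x'|\le(x^*Mx)^{1/2}(x'^*Mx')^{1/2},\qquad M=\int(e^{C_0rT}-1)e^{\psi_w(\theta)}G_w\,d\Pi.$$
Split the integral at $T=R$, and use $G_w\preceq(\operatorname{tr}G_w)I$ on $\{T>R\}$. This gives
$$M\preceq(e^{C_0rR}-1)K_\theta+n\kappa e^{-\delta R/2}I.$$
In general, take $R=(2/\delta)\log(2n\kappa+2)$. Under (K$_b$), take $R=\sup T$, and then the last term is absent. For small $c$ we obtain $M\preceq A_\theta/2$. Hence $\|A_\theta^{-1/2}A_zA_\theta^{-1/2}-I\|\le1/2$, and (A.1) follows because $A_\theta\succeq I$. ♯

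The next lemma is classical in substance. Grids of this kind go back to Ehlich and Zeller (1964).

**Lemma 2.** *Let $h$ be holomorphic near the polydisc $\|z\|_\infty\le2$ in $\mathbb C^q$, and let $|h|\le M$ on the polydisc.*

*(i) $\sup_{[-1,1]^q}|h|^2$ is at most $4^q$ times the mean of $|h|^2$ over the torus $|z_1|=\dots=|z_q|=2$.*

*(ii) For $N\ge1$ and $\mathcal G=\{\cos(j\pi/(4N)):0\le j\le4N\}^q$,*
$$\sup_{[-1,1]^q}|h|^2\le C\sum_{z\in\mathcal G}|h(z)|^2+C4^{-N}M^2.$$

**Proof.** Part (i) follows from Cauchy's formula and Jensen's inequality.

For (ii), let $P$ be the Taylor polynomial of $h$ of total degree $N$. Cauchy's estimate for $s\mapsto h(sx)$ gives $|h-P|\le2^{-N}M$ on $[-1,1]^q$.

If $Q$ is a polynomial of degree at most $N$ in one variable, Bernstein's inequality bounds the derivative of $Q(\cos\vartheta)$ by $N\sup_{[-1,1]}|Q|$. Every $\vartheta\in[0,\pi]$ is within $\pi/(8N)$ of a grid angle. So $\sup|Q|$ is at most twice the maximum of $|Q|$ on the grid. Applying this in each coordinate gives $\sup|P|\le2^q\max_{\mathcal G}|P|$, and (ii) follows. ♯

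## Appendix B. Properties of the eTPR predictions

Let $c_t=(-b_t^T,1,0,\dots,0)^T\in R^n$. The rows $c_t^T$ form the unique unit lower triangular matrix $L$ for which $LA_\theta L^T$ is diagonal. This gives the standard identities (see, for example, Zhdanov and Kalnishkan, 2013)
$$A_\theta^{-1}=\sum_t\frac{c_tc_t^T}{v_t},\qquad|A_\theta|=\prod_tv_t,\qquad v_t=1+\|b_t\|^2+c_t^TK_\theta c_t.\tag{B.1}$$

Also, $v_t$ is the minimum of $x^TA_\theta x$ over vectors whose $t$th entry is 1 and whose later entries vanish. Let $\bar\mu_t$ and $1+\sigma_t^2$ be the values of $\mu_t$ and $v_t$ for the kernel $\bar k$. Using $\log(1+x)\ge x/(1+x)$, we get
$$v_t(\theta)\le1+\sigma_t^2\le1+\kappa,\qquad E\sum_t\sigma_t^2\le(1+\kappa)\gamma_n.\tag{B.2}$$

Put $F_t=c_t^Tf$ and $Z_t=b_t^T\xi_{<t}$. The prediction error is $e_t=f_0(x_t)-\mu_t=F_t-\sqrt\tau Z_t$, so
$$u_t:=\sup_\theta e_t^2/\tau\le2\sup_\theta F_t^2/\tau+2\sup_\theta Z_t^2.\tag{B.3}$$
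Under any adaptive design, $\xi_t$ is independent of $(\tau,\mathcal D_{t-1})$, and hence of $(Z_t,v_t,\sigma_t,u_t)$.

Lemmas 3 and 4 use only the facts $K_\theta\preceq\bar K$ and $\bar k(x,x)\le\kappa$.

**Lemma 3.** *For an adaptive design and a fixed $\theta$, we have $E\sum_tF_t^2/\tau\le(1+\kappa)a_n$ and $E\sum_tZ_t^2\le(1+\kappa)\gamma_n$.*

**Proof.** By (B.1), $\sum F_t^2/v_t=f^TA_\theta^{-1}f$, which gives the first bound. Similarly,
$$\sum_t(\xi_t-Z_t)^2/v_t=\xi^TA_\theta^{-1}\xi\le\|\xi\|^2.$$
Taking expectations gives $E\sum(1+Z_t^2)/v_t\le n$. Hence $E\sum Z_t^2/v_t\le E\sum(1-1/v_t)\le E\sum\log v_t\le\gamma_n$. ♯

**Lemma 4.** *For an adaptive design, $\mathcal R_n\le C(\log n+\gamma_n+E\sum_tu_t)$, where $C$ depends only on $\kappa$, $B_0$ and the law of $\tau$.*

**Proof.** The density $p_{0t}$ is the mixture of $N(f_0(x_t),\tau)$ over the law of $\tau$ given $\mathcal D_{t-1}$. By convexity, it is enough to bound $E\sum_t\sup_\beta D_t$, where $D_t=D[N(f_0(x_t),\tau),p_{\beta t}]$.

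*Step 1: a bound for one step.* Put $s_t=S_t/(N_t\tau)$, and note that $ct\le N_t\le Ct$. Log-convexity of $\Gamma$ gives $\Gamma(N/2)/\Gamma((N+1)/2)\le\{(2/N)(1+1/N)\}^{1/2}$. From (6) and Jensen's inequality,
$$2D_t\le\sigma_t^2+\frac1{N_t}+\log s_t-1+(N_t+1)\log\Big(1+\frac{1+u_t}{N_ts_t}\Big).\tag{B.4}$$

*Step 2: small values of $s_t$.* Let $V_t=\sum_{j<t}(y_j-\bar\mu_j)^2/\tau$. Since $A_\theta\preceq I+\bar K$, we have $S_t/\tau\ge V_t/(1+\kappa)$ for every $\beta$. Given $\tau$ and the past, each term of $V_t$ is the square of a normal variable with variance 1. Therefore
$$E(e^{-\lambda V_t}|\tau)\le(1+2\lambda)^{-(t-1)/2},\qquad\lambda>0.\tag{B.5}$$
Let $\mathcal E_t=\{V_t\le t/8\}$. The choice $\lambda=4$ gives $P(\mathcal E_t|\tau)\le3(\sqrt e/3)^t$.

Write $\chi(x)=\log(1+x^2)$. Outside $\mathcal E_t$ we have $s_t\ge c$ for all $\beta$. The last term of (B.4) is then at most $1/s_t+C/t+Cu_t$, and $\log s_t-1+1/s_t\le C\chi(s_t-1)$.

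On $\mathcal E_t$ we use the three bounds
$$\log s_t-1\le\chi(s_t-1),\qquad N_ts_t\ge c/\tau,\qquad t\log(1+u_t)\le t\sqrt{u_t}\le t^2+u_t.$$
Together the two cases give
$$\sup_\beta D_t\le C\Big\{\sigma_t^2+\frac1t+u_t+\sup_\beta\chi(s_t-1)+t^2\big(1+\log(1+\tau)\big)1_{\mathcal E_t}\Big\}.$$
The last term has summable expectation. It remains to bound the terms $\chi(s_t-1)$.

*Step 3: the scale estimate.* Let $z_j=(\xi_j+e_j/\sqrt\tau)/\sqrt{v_j}$. By (B.1),
$$N_t(s_t-1)=2\omega\phi/\tau-2\nu+\sum_{j<t}(z_j^2-1).$$
Moreover $|z_j^2-\xi_j^2|\le d_j+u_j$, where $d_j=\xi_j^2\sigma_j^2+2|\xi_j|\sqrt{u_j}$. With $W=1+\tau^{-1}+\sum_{j\le n}u_j$, it follows that
$$\sup_\beta\chi(s_t-1)\le C\Big\{\Big(\frac1t\sum_{j<t}(\xi_j^2-1)\Big)^2+\Big(\frac1t\sum_{j<t}d_j\Big)^2+\chi(W/t)\Big\}.$$
Sum over $t$. The first terms contribute at most $C\log n$ in expectation. By Hardy's inequality the second terms contribute at most $4\sum d_j^2$, and $Ed_j^2\le CE(\sigma_j^2+u_j)$. The third terms contribute at most $\int_0^\infty\chi(W/x)\,dx=\pi W$. The lemma now follows from (B.2). ♯

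Applying Lemmas 3 and 4 with $\Theta=\{\theta\}$ and $\bar k=k_\theta$ proves (9). For a non-random design it gives
$$D[p_0(y|X),p_\beta(y|X)]\le C\big(\log n+\log|A_\theta|+f^TA_\theta^{-1}f\big).\tag{B.6}$$

**Lemma 5.** *Under (K) and an exogenous design, $E\sum_t\sup_\theta Z_t^2\le C\tilde\gamma_n$.*

**Proof.** Condition on the design. The measure $m_t(dw)=e^{\psi_w(\theta)}c_t^TG_wc_t\,\Pi(dw)$ has total mass $c_t^TK_\theta c_t\le\sigma_t^2$.

Let $x=\partial c_t/\partial\theta_j$, which is supported on the first $t-1$ entries. These entries of $A_\theta c_t$ vanish identically in $\theta$. Differentiating, and then using Cauchy–Schwarz and $|\partial_j\psi_w|\le CT$, we get
$$x^TA_\theta x=-x^T(\partial_jK_\theta)c_t\le C(x^TK_\theta x)^{1/2}\Big(\int T^2dm_t\Big)^{1/2}.$$
Thus $\|\nabla b_t\|^2\le C\int T^2dm_t$.

Morrey's inequality, applied to each one-dimensional projection of $b_t$, gives
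$$\|b_t(\theta)-b_t(\theta')\|\le h_t\|\theta-\theta'\|^{1/2},\qquad h_t=C\Big(\int_\Theta\|\nabla b_t\|^{2q}d\theta\Big)^{1/(2q)}.$$
So the set $\{b_t(\theta):\theta\in\Theta\}$ has $\varepsilon$-covering number at most $(1+Ch_t^2/\varepsilon^2)^q$. By (B.1) it lies in the ball of radius $\sigma_t$. Dudley's entropy bound and Gaussian concentration now give
$$E\sup_\theta Z_t^2\le C\sigma_t^2\log(e+h_t^2/\sigma_t^2),\tag{B.7}$$
where the right side is zero if $\sigma_t=0$. Under (K$_b$) we have $h_t\le C\sigma_t$, and (B.2) finishes the proof.

In general, Hölder's inequality gives $\|\nabla b_t\|^{2q}\le C\int T^{2q}dm_t$. By (B.1), $\sum_tc_tc_t^T\preceq(1+\kappa)I$, and so
$$\sum_t\int T^{2q}dm_t\le(1+\kappa)\int T^{2q}\operatorname{tr}G_w\,d\Pi\le Cn.$$
Hence $\sum h_t^{2q}\le Cn$, and therefore $\sum h_t^2\le Cn$. The function $(a,b)\mapsto a\log(e+b/a)$ is concave, homogeneous of degree one, and increasing in both arguments. Summing (B.7) and averaging over the design gives the bound $C\gamma_n\log(e+n/\gamma_n)$. ♯

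## Appendix C. Risk bounds and consistency

**Proof of Proposition 2.** Divide $\Theta$ into at most $C\ell_n^q$ rectangles with half-sides at most $r/4$, where $r$ is as in Lemma 1. Fix one rectangle $Q$ with centre $\theta_0$. After rescaling $Q$ to $[-1,1]^q$, Lemma 2 applies to every function that is holomorphic on $\|z-\theta_0\|_\infty<r$.

By Lemma 1, the functions $b_t$, $v_t$, $F_t$ and $Z_t$ extend holomorphically to this set, with $\|b_t(z)\|\le2\kappa\sqrt n$ and $|v_t(z)|\le Cn$. Block inversion of the symmetric matrix $A_{t,z}$ gives
$$F_t(z)=v_t(z)\,(A_{t,z}^{-1}f_{\le t})_t.\tag{C.1}$$
By (B.1), $f_{\le t}^TA_{t,\theta_0}^{-1}f_{\le t}$ increases with $t$. So (A.1) yields
$$|F_t(z)|^2\le Cn^2f^TA_{\theta_0}^{-1}f,\qquad|Z_t(z)|^2\le Cn\|\xi\|^2.$$

Apply Lemma 2(ii) with $N=\lceil2\log_2n\rceil$, so that $4^{-N}\le n^{-4}$. The grid has at most $C\log^qn$ points. It is non-random and is the same for every $t$, so Lemma 3 applies at each grid point. Summing over $t$ and over the rectangles, we obtain for every adaptive design
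$$E\sum_t\sup_\theta F_t^2/\tau\le C(\ell_n\log n)^qa_n,\qquad E\sum_t\sup_\theta Z_t^2\le C(\ell_n\log n)^q\gamma_n+C.\tag{C.2}$$
With (B.3) and Lemma 4, this proves (iii). Using Lemma 5 in place of the second bound in (C.2) proves (ii).

For (i), equation (C.1) and exchangeability give
$$E\sup_\theta F_t^2\le\frac{(1+\kappa)^2}{t}\,E\sum_{i\le t}\sup_\theta(A_{t,\theta}^{-1}f_{\le t})_i^2.$$
Apply Lemma 2(i) to each coordinate, sum over $i$, and use (A.1). This gives
$$\sum_{i\le t}\sup_{\theta\in Q}(A_{t,\theta}^{-1}f_{\le t})_i^2\le4^{q+1}f_{\le t}^TA_{t,\theta_0}^{-1}f_{\le t}.$$
Since $\tau$ is independent of the design, $E\sup_\theta F_t^2/\tau\le C\ell_n^qa_t/t$. Lemmas 4 and 5 complete the proof. ♯

**Proof of Proposition 3.** (i) Since $\psi_w\ge-T(w)$ on $\Theta$, for all $\theta$ and $R>0$ we have
$$\bar K\preceq e^RK_\theta+K',\qquad K'=\int_{T>R}G_w\,d\Pi,\qquad\operatorname{tr}K'\le n\kappa e^{-\delta R}.\tag{C.3}$$
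Thus $\gamma_n\le e^RE\log|A_{\theta_*}|+n\kappa e^{-\delta R}$. Letting $n\to\infty$ and then $R\to\infty$ gives $\gamma_n=o(n)$, and hence $\tilde\gamma_n=o(n)$.

Write $\|f_0\|$ for the norm in $H_{\theta_*}$. The reproducing property gives $ff^T\preceq\|f_0\|^2K_{\theta_*}\preceq\|f_0\|^2\bar K$. Taking $e^R=n^{1/(1+\delta)}$ in (C.3), we get
$$ff^T\preceq(1+\kappa)\|f_0\|^2n^{1/(1+\delta)}A_\theta\qquad\text{for every }\theta.$$
Hence $a_n=O(n^{1/(1+\delta)})$, and Proposition 2(ii) and (7) give (i). The proof of Proposition 2 also shows that $E\sum u_t=o(n)$.

(ii) Let $z=(z_1,\dots,z_n)$ be as in Lemma 4, so that $y^TA_\theta^{-1}y=\tau\|z\|^2$. The last logarithm in (4) is at most $2\|z-\xi\|/\min(\|z\|,\|\xi\|)$ in absolute value.

Since $|z_j-\xi_j|\le|\xi_j|\sigma_j^2+\sqrt{u_j}$, we have $E\sup_\theta\|z-\xi\|^2=o(n)$. Also $\|z\|^2\ge V_{n+1}/(1+\kappa)$. Integrating (B.5) over $\lambda$ gives $EV_{n+1}^{-1}\le1/(n-2)=E\|\xi\|^{-2}$. By Cauchy–Schwarz, the expected supremum of the absolute value of that logarithm is $o(1)$. The first term of (4) contributes at most $\gamma_n/2=o(n)$. ♯

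**Proof of Proposition 4.** Suppose $H_\theta$ is separable, and let $P_J$ project onto the first $J$ vectors of an orthonormal basis. Then
$$E\log|A_\theta|\le J\log(1+n\kappa)+nE\|(I-P_J)k_\theta(\cdot,x_1)\|^2.$$
The last expectation tends to zero as $J\to\infty$. This proves the first assertion.

(i) Under (K$_b$), $cK_{\theta'}\preceq K_\theta$ and $\bar K\preceq CK_\theta$ for all $\theta,\theta'$. Therefore (A′) and (8) give $\gamma_n=o(n)$ and $a_t/t\to0$. Now apply Proposition 2(i).

(ii) Put $\Lambda(\theta)=n^{-1}(\log|A_\theta|+f^TA_\theta^{-1}f)$. By (B.6), it suffices to show that $E\Lambda(\hat\theta)\to0$.

Fix $\varepsilon>0$ and $\theta_*\in\Theta_0$. By (A′), we can choose a finite sum $h_\theta=\sum_j\alpha_jk_\theta(\cdot,x_j')$ and an integer $m$ such that
$$E\big(f_0(x_1)-h_{\theta_*}(x_1)\big)^2<\varepsilon,\qquad E\log|A_{m,\theta_*}|<\varepsilon m.$$
By dominated convergence, there is a neighbourhood $V$ of $\theta_*$ for which both inequalities remain true with a supremum over $\theta\in V$ inside the expectations. The norms $\|h_\theta\|_{H_\theta}$ are bounded in $\theta$.

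Use (8) with $h=h_\theta$, and Fischer's determinant inequality on blocks of $m$ observations. These bound $\sup_V\Lambda$ by two i.i.d. averages plus $O(1/n)$. The bound converges in $L^1$ to a constant less than $2\varepsilon$.

Finitely many such neighbourhoods cover $\Theta_0$, and the maximum of their bounds also converges in $L^1$ to a constant less than $2\varepsilon$. The probability that $\hat\theta$ lies outside their union tends to zero. On that event $\Lambda\le\kappa+\|f\|^2/n$, which is uniformly integrable. Hence $\limsup E\Lambda(\hat\theta)\le2\varepsilon$. ♯

**Proof of Proposition 6.** The spaces of $\bar k$ and of all the $k_\theta$ are uniformly norm-equivalent to the Sobolev space of order $\alpha'=\alpha+p/2$.

Take a function in the Sobolev unit ball, and multiply it by a fixed smooth cutoff that equals 1 on $\mathcal X$. Keep the $J$ lowest terms of its Fourier series on a larger cube. By Cauchy–Schwarz, the uniform error on $\mathcal X$ is at most $CJ^{-\alpha/p}$. By duality, every $\bar k(\cdot,x)$ lies within $CJ^{-\alpha/p}$ of one fixed $J$-dimensional subspace.

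For every design, the ordered eigenvalues of $\bar K$ therefore satisfy $\sum_{j>J}\lambda_j\le CnJ^{-2\alpha/p}$. It follows that $\lambda_j\le Cnj^{-1-2\alpha/p}$, and so $\gamma_n\le Cn^{p/(2\alpha+p)}$.

We may assume $s<\alpha'$. Extend $f_0$ to a compactly supported Hölder function. Its Littlewood–Paley block at frequency $2^j$ has $L^2$ and $L^\infty$ norms $O(2^{-js})$. Truncating at frequency $R$ gives a function $h$ with $\|f_0-h\|_\infty=O(R^{-s})$ and Sobolev norm $O(R^{\alpha'-s})$. With $R=n^{1/(2\alpha')}$, identity (8) gives
$$a_n=O\big(n^{1-2s/(2\alpha+p)}\big)$$
for every design. All the assertions now follow from Proposition 2 with $\ell_n=1$ and $q=2$. ♯

## Appendix D. Lower bounds

The idea is to make the weight of the first response in each later prediction a narrow bump as a function of $\theta$. A fixed $\theta$ meets few of the bumps, whereas a moving $\theta$ can meet all of them.

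Let $\varrho$ be the semicircle law on $[-2,2]$. On $L^2(\varrho)$, let $J$ be multiplication by $x$, let $\varphi_1$ be the constant function 1, and put $J_0=J+\varphi_1\otimes\varphi_1$. The spectrum of $J_0$ lies in $[-2,3]$. For $\theta\in[4,5]$, and for $\varphi,\varphi'$ in a countable subset of the unit ball, define
$$k^{(1)}_\theta(\varphi,\varphi')=\langle\varphi,(\theta-J_0)^{-1}\varphi'\rangle.$$
By the spectral theorem, this family satisfies (K$_b$) with $\psi_w(\theta)=-\log(\theta-w)$ and $\bar k^{(1)}(\varphi,\varphi')=\langle\varphi,\varphi'\rangle$.

**Lemma 6.** *Let $m$ be larger than an absolute constant. Let $N$ be an odd positive integer and let $M\ge200$, with $NM\le(\log m)/10$. Then there are $\varphi_2,\dots,\varphi_m$ in the unit ball, and $\vartheta_1,\dots,\vartheta_m\in[4,5]$ with $\vartheta_t-4\le C/M$, such that the design $\varphi_1,\dots,\varphi_m$ satisfies*
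$$\sum_{t=1}^m\|\varphi_t\|^2\le3m^{1/4},\qquad|c_{t,1}(\vartheta_t)|\ge\frac1{20}\sqrt{N/m}\quad(1\le t\le m).$$
*Here $c_{t,1}$ is the first entry of $c_t$.*

**Proof.** *Step 1: a Banach algebra.* The polynomials $U_k(2\cos\vartheta)=\sin((k+1)\vartheta)/\sin\vartheta$ are orthonormal for $\varrho$. Let $\mathcal A$ consist of the real functions $h=\sum_k\alpha_kU_k$ with
$$\|h\|_{\mathcal A}=\sum_k(k+1)|\alpha_k|<\infty.$$
This norm dominates the uniform norm on $[-2,2]$. It is submultiplicative, because $U_jU_k$ is a sum of polynomials $U_l$ and $\|U_l\|_{\mathcal A}=U_l(2)$.

For $\theta=\zeta+1/\zeta$ with $0<\zeta<1$, the generating function of the $U_k$ gives
$$\hat h:=\int\frac{h(x)}{\theta-x}\,\varrho(dx)=\sum_k\alpha_k\zeta^{k+1}.$$
Define a second product by $U_j*U_k=U_{j+k+1}$. Then $\widehat{g*h}=\hat g\hat h$ and $\|g*h\|_{\mathcal A}\le2\|g\|_{\mathcal A}\|h\|_{\mathcal A}$.

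*Step 2: adding one design point.* Put $J_t=J_{t-1}-\varphi_t\otimes\varphi_t$ and $R_t=(\theta-J_t)^{-1}$, so that $J_1=J$. The Woodbury identity gives $b_{t,1}=\langle\varphi_t,R_{t-1}\varphi_1\rangle$ for $t\ge2$.

Suppose the spectral measure of $\varphi_1$ for $J_{t-1}$ is $\rho_{t-1}\,d\varrho$, with $\|\rho_{t-1}-1\|_{\mathcal A}\le1/2$. This holds for $t=2$ with $\rho_1=1$. Given $h$ with $\|h\|_{\mathcal A}\le\eta\le1/4$, use the functional calculus to define
$$\varphi_t=(h/\rho_{t-1})(J_{t-1})\,\varphi_1,$$
where $h/\rho_{t-1}$ is extended by zero outside $[-2,2]$. Put $g=h^2/\rho_{t-1}$. Then $\|g\|_{\mathcal A}\le2\eta^2$, and
$$\|\varphi_t\|^2\le2\eta^2,\qquad b_{t,1}=\hat h,\qquad\langle\varphi_t,R_{t-1}\varphi_t\rangle=\hat g.$$
The rank-one resolvent formula gives
$$\langle\varphi_1,R_t\varphi_1\rangle=\hat\rho_{t-1}-\hat h^2/(1+\hat g).$$
Expand $1/(1+\hat g)$ as a geometric series, and use uniqueness of the Stieltjes transform. The spectral measure of $\varphi_1$ for $J_t$ is then $\rho_t\,d\varrho$, where
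$$\|\rho_t-\rho_{t-1}+h*h\|_{\mathcal A}\le2\eta^2\frac{4\eta^2}{1-4\eta^2}\le11\eta^4.\tag{D.1}$$

*Step 3: the bumps.* For $0\le j<N$, consider the Dirichlet kernels
$$\Delta_j(\zeta)=\frac1N\sum_{|k|<N/2}\exp\{ik(M\zeta-2\pi j/N)\}.$$
They are real for real $\zeta$, and discrete orthogonality gives $\sum_j\Delta_j^2=1$.

Put $\varepsilon^2=N/(16m)$, and define $h_j\in\mathcal A$ by $\hat h_j=\varepsilon\zeta\Delta_j(\zeta)$. Since $|\Delta_j|\le e^{NM}$ on $|\zeta|\le2$, Cauchy's estimate gives $\|h_j\|_{\mathcal A}\le\eta:=4\varepsilon e^{NM}$. By the assumption on $NM$,
$$\eta^2=Ne^{2NM}/m\le m^{-3/4}.$$
The key cancellation is $\sum_jh_j*h_j=\varepsilon^2U_1$, which has norm only $2\varepsilon^2$.

Apply Step 2 for $t=2,\dots,m$, using $h_0,\dots,h_{N-1}$ cyclically. We bound the complete cycles, the current incomplete cycle and the errors in (D.1) separately. At every stage,
$$\|\rho_t-1\|_{\mathcal A}\le\frac mN\,2\varepsilon^2+2N\eta^2+11m\eta^4\le\frac18+o(1)\le\frac12.$$
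So the construction can be completed, and $\sum\|\varphi_t\|^2\le1+2m\eta^2\le3m^{1/4}$.

As $\theta$ runs over $[4,5]$, $\zeta$ runs over an interval of length greater than $0.05>2\pi/M$, on which $\zeta>1/5$. If step $t$ uses $h_j$, let $\vartheta_t$ be the smallest $\theta\ge4$ with $M\zeta\equiv2\pi j/N\pmod{2\pi}$. Then $\vartheta_t-4\le C/M$, and
$$|c_{t,1}(\vartheta_t)|=\varepsilon\zeta\ge\tfrac1{20}\sqrt{N/m}.$$
For $t=1$, take $\vartheta_1=4$ and note that $c_{1,1}=1$. ♯

**Proof of Proposition 5.** The design consists of successive blocks, indexed by all large integers $i$. In block $i$, apply Lemma 6 with $m=2^i$ and the largest admissible $N$. Take $M=200$ in cases (i) and (ii), so that $N\asymp i$. Take $M=\sqrt i$ in case (iii), so that $N\asymp\sqrt i$. Put $d=\lceil(m/N)^q\rceil$.

*The kernel.* The points available to block $i$ are pairs $(\mathbf t,a)$, where $\mathbf t\in\{1,\dots,m\}^q$ and $a$ is a unit vector in $R^d$. The space $\mathcal X$ is the disjoint union of these sets. The kernel vanishes between blocks, and within a block it is
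$$k_\theta\big((\mathbf s,a),(\mathbf t,a')\big)=\Big[\prod_{l=1}^q\Big(1\{s_l=t_l\}+k^{(1)}_{\theta_l}(\varphi_{s_l},\varphi_{t_l})\Big)-1\{\mathbf s=\mathbf t\}\Big]a^Ta'.$$
Expanding the product and using Proposition 1(iii) shows that (K$_b$) holds on $\mathcal X$. The kernel $\bar k$ is obtained by replacing $k^{(1)}$ with $\bar k^{(1)}$, and its diagonal is at most $2^q$.

Fix $a$, and visit the points $(\mathbf t,a)$ in lexicographic order. Then the block of $A_\theta$ is a Kronecker product, and so is its triangular matrix $L$. At the point $\mathbf t$, use the parameter $\theta_{\mathbf t}=(\vartheta_{t_1},\dots,\vartheta_{t_q})$, keeping $\phi,\nu,\omega$ fixed. With $\mathbf 1=(1,\dots,1)$, Lemma 6 gives
$$|c_{\mathbf t,\mathbf 1}(\theta_{\mathbf t})|\sqrt d\ge20^{-q}.\tag{D.2}$$
These points contribute at most $(m+3m^{1/4})^q-m^q\le Cm^{q-3/4}$ to $\operatorname{tr}\bar K$.

*Case (i).* Use this design. Let $f_0=\sqrt d$ at the first point of the block, and $f_0=0$ elsewhere. For $\mathbf t\ne\mathbf 1$, the prediction $\mu_{\mathbf t}(\theta_{\mathbf t})$ is normal, and by (D.2) its mean is at least $20^{-q}$ in absolute value. So $|\mu_{\mathbf t}|\ge20^{-q}$ with probability at least $1/2$.

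*Cases (ii) and (iii).* Let $f_0=0$. Begin the block with the $d$ points $(\mathbf 1,a')$, where $a'$ runs through the standard basis of $R^d$, and use $\theta=(4,\dots,4)$ there. Let $Y\in R^d$ be their responses. Put $a=Y/\|Y\|$, and continue with the points $(\mathbf t,a)$, $\mathbf t\ne\mathbf 1$.

Rotate the first $d$ coordinates so that $a$ becomes the first axis. The block of $A_\theta$ then splits into the Kronecker product above and a multiple of $I_{d-1}$. The later predictions are therefore those of case (i), with the first response replaced by $\|Y\|$.

The later responses are independent $N(0,1)$ variables, independent of $Y$. Also $P(\|Y\|\ge\sqrt d/2)\ge1/2$ for large $d$. By (D.2), $|\mu_{\mathbf t}|\ge20^{-q}/2$ with probability at least $1/4$.

*Conclusion.* In all cases, the true law at $\mathbf t\ne\mathbf 1$ is $N(0,1)$, while (6) is symmetric about $\mu_{\mathbf t}$. Pinsker's inequality for the set $\{y>\mu_{\mathbf t}\}$ bounds the divergence below by $2\{\Phi(|\mu_{\mathbf t}|)-1/2\}^2$, where $\Phi$ is the standard normal distribution function.

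Each block thus has risk at least $cm^q$, and its length lies between $m^q$ and $2m^q$. The lengths grow geometrically, so the cumulative risk is at least $cn$ for all large $n$.

Finally, $\gamma_n\le E\operatorname{tr}\bar K$ and $a_n\le\|f\|^2$. In case (i), a block contributes at most $Cm^{q-3/4}$ to the first bound and $d$ to the second. In cases (ii) and (iii), it contributes at most $2^qd+Cm^{q-3/4}\le C(m/N)^q$ to the first. Summing over the blocks begun by time $n$ gives the stated orders. In case (iii) we have $M\to\infty$, so the parameters converge to $(4,\dots,4)$. ♯
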